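\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[Dimension replaces Cram\'er's condition]{Dimension Replaces Cram\'er's Condition: Higher Order Gaussian and Bootstrap Approximations in Logistic and Poisson Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the responses and covariates of a generalized linear model are discrete, the sufficient statistic lies on a lattice and Cram\'er's condition fails. Edgeworth corrections and the Bootstrap are then not expected to beat an error of order $n^{-1/2}$, unless noise is added to the pivot. We show that this obstruction disappears when the model has enough covariates. Consider logistic or Poisson regression with $d$ sub-Gaussian covariates, which may be dependent and may all be binary, and let $C\log n\le d\le n^{1/2-\tau}$. Conditionally on a typical design, the Wald and likelihood ratio pivots for any fixed number of contrasts have Edgeworth expansions of every order $k$. The error is $O((d/\sqrt n)^{k+1})$, uniformly over convex sets. Hence, with no smoothing or continuity correction, the modified likelihood root is third order accurate and the Bartlett correction is fourth order accurate. In the logistic model the Perturbation Bootstrap is second order correct. The threshold $\log n$ is sharp: when $d=o(\log n)$, the error of every such expansion, and of the Bootstrap, can be $n^{-1/2-o(1)}$.
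\end{abstract}

\maketitle

\section{Introduction}

Logistic and Poisson regression are the standard generalized linear models (GLM) for binary and count data. Their covariates are often as discrete as their responses; treatment indicators, diagnoses and genotypes are examples.

Let $z_i=(x_i,y_i)$, $i\le n$, be independent copies of $z=(x,y)$, where $x\in\R^d$. Given $x$, the response is Bernoulli or Poisson with mean $\mu(\theta)$. Here $\theta=x\tp\beta$, and $\mu(\theta)$ is $e^\theta/(1+e^\theta)$ or $e^\theta$ respectively. The maximizer $\hat\beta$ of the log-likelihood $\ell_n$ solves
\[
\sum_{i=1}^n x_i\{y_i-\mu(x_i\tp\hat\beta)\}=0 .
\]
The parameter of interest is $\psi=U\tp\beta$, where $U$ is a deterministic $d\times q$ matrix with orthonormal columns and $q$ is fixed. Probabilities are computed given the design $X=(x_1,\dots,x_n)$.

If the covariates are integers, every likelihood statistic is a function of the lattice vector $\sum x_iy_i$. Cram\'er's condition, on which classical higher order theory rests, then fails. Already for one binomial proportion the distribution function has jumps of order $n^{-1/2}$, which no smooth approximation can follow.

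Choudhury and Das \cite{CD} study first order Gaussian and Bootstrap approximations in GLM with $d$ growing up to $o(n^{1/2})$. Their Remark 2.1 offers two routes to second order accuracy: assume Cram\'er's condition, or add Gaussian noise to the pivot as in \cite{DD}. We show that once the dimension grows, a typical design needs neither.

\subsection{Our Contributions}
Let $T$ be the Wald vector for $\psi$, or a root of the likelihood ratio statistic. Let $\Psi_k$ be its formal Edgeworth expansion with $k$ correction terms, and let $\mathcal C$ be the class of Borel convex subsets of $\R^q$. We study
\[
\Delta_{n,k}=\sup_{B\in\mathcal C}\big|\Prob(T\in B\mid X)-\Psi_k(B)\big|
\]
under two regimes.
\begin{itemize}
\item \emph{Regime (L), large models:} $C\log n\le d\le n^{1/2-\tau}$ for some $\tau>0$.
\item \emph{Regime (S), small models:} $d=o(\log n)$.
\end{itemize}

Under regime (L) we prove, for every $k$ and with $C$ depending on $k$, that
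\begin{equation}\label{eq:main}
\Delta_{n,k}=O\big((d/\sqrt n)^{k+1}\big)
\end{equation}
outside a set of designs of polynomially small probability. No arithmetic or continuity condition is placed on $\beta$ or on the law of $x$. For instance, $\beta$ may be zero and all the data may be fair coin tosses. Writing $\eps=d/\sqrt n$, we obtain the following error bounds.
\begin{center}
\begin{tabular}{ll}
\hline
Procedure & Error\\ \hline
Wald pivot, Gaussian approximation & $O(\eps)$\\
Likelihood ratio, $\chi^2$ approximation & $O(\eps^2)$\\
Wald pivot, Perturbation Bootstrap (logistic model) & $O(n^\delta\eps^2)$, any $\delta>0$\\
Modified likelihood root $r^*$ & $O(\eps^3)$\\
Bartlett corrected likelihood ratio & $O(\eps^4)$\\ \hline
\end{tabular}
\end{center}

Under regime (S) we give a model in which $\Delta_{n,k}\ge n^{-1/2-o(1)}$ for every $k$, and in which the Bootstrap does no better. Thus $\log n$ is the exact order of the number of covariates needed for \eqref{eq:main}. Remark \ref{rem:scope} shows that some designs must be excluded, and that $\psi$ cannot be replaced by the whole vector $\beta$.

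\subsection{Techniques used}
The main task is to show that $\varphi_X(t)=\E(e^{\ii t\tp T}\mid X)$ is negligible for $\sqrt n\lesssim\|t\|\le n^a$. At these frequencies $T$ cannot be linearized, and the leading term in the phase of one observation may be an exact multiple of $2\pi$. The argument has three steps.

First, we lower the frequency. We apply the Cauchy--Schwarz inequality to the responses in $r$ blocks of $N$ observations. This replaces $T$ by an $r$-th order difference, which is smaller by the factor $(\sqrt{Nd}/n)^r$.

Second, we average over the design. For suitable $r$ and $N$, each further observation contributes a small phase, so periodicity plays no role. These phases are nearly additive, and their sum has a rapidly decaying characteristic function.

Third, we show that the small phases do not vanish. They are given by the $r$-th derivative of the influence function of $\hat\beta$. Along a suitable direction this derivative is, to leading order in $d$, a combination of $\mu^{(r)}$ and $\mu^{(r-1)}$. A Tur\'an type inequality prevents it from degenerating for two consecutive values of $r$. Concentration of measure turns this into a bound that fails with probability $e^{-cd}$.

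\subsection{Related Literature}
Under Cram\'er's condition and in fixed dimension, formal Edgeworth expansions were justified by Bhattacharya and Ghosh \cite{BG}. For the Bartlett correction see \cite{Lawley,Cordeiro,BNH}, and for $r^*$ see \cite{BN,Jensen}. Tang and Reid \cite{TR} study the size of the adjustment in $r^*$ when $d$ grows.

For lattice data, Frydenberg and Jensen \cite{FJ} asked whether the Bartlett correction improves anything and reported largely negative numerical evidence; see also \cite{DFR}. Kong and Levin \cite{KL} obtain expansions in fixed dimensional logistic regression with nonlattice covariates. The closest work is that of Das and Das \cite{DD}. For fixed $d$, they show that studentization alone need not make the Perturbation Bootstrap second order correct, and they restore correctness by the smoothing of Lahiri \cite{Lahiri}. We know of no earlier all-order result for regression with purely lattice data, nor of a dimension threshold for one.

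Several mechanisms are known to reduce lattice errors for simpler statistics. Klartag and Sodin \cite{KS} show that typical weights do so for sums, and Angst and Poly \cite{AP} treat generic discrete laws. Both draw on a continuous parameter, which is absent here. Bentkus and G\"otze \cite{BeG} obtain the rate $n^{-1}$ for quadratic forms. See \cite{NSSU} for recent bounds over balls, with applications to logistic regression.

Two of our tools are borrowed. Repeated use of Cauchy--Schwarz is Weyl differencing, which entered the central limit theorem through G\"otze \cite{Gotze}; Berkowitz \cite{Berk} varies its order with the frequency. Lemma \ref{lem:pert} is a version of the device used for $U$-statistics in \cite{BGvZ}.

\subsection{Organization of the Paper}
Section \ref{sec:L} gives the conditions and the results under regime (L). Section \ref{sec:S} treats regime (S). The Appendix contains the lemmas, followed by the proofs of the main results.

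\section{Inference under regime (L)}\label{sec:L}

\subsection{Regularity Conditions}
We assume the following for a constant $K\ge1$.
\begin{itemize}
\item[(C.1)] For all unit vectors $u$, $\E\exp\{(u\tp x)^2/K^2\}\le2$ and $\E(u\tp x)^2\ge K^{-2}$.
\item[(C.2)] $K^{-1}\sqrt d\le\|x\|\le K\sqrt d$ almost surely.
\item[(C.3)] In the logistic model $\|\beta\|\le K$. In the Poisson model $|x\tp\beta|\le K$ almost surely.
\end{itemize}
The coordinates of $x$ need not be independent. Condition (C.2) is automatic for covariates coded by $\pm1$. One example is an intercept together with independent centered Bernoulli variables whose success probabilities stay away from $0$ and $1$.

Let $\Pn$ be the empirical measure and $\PP$ the law of $z$. Put
\[
H_n(b)=\Pn[\mu'(x\tp b)xx\tp],\qquad V(b)=U\tp H_n(b)^{-1}U,\qquad \hat\psi=U\tp\hat\beta .
\]
Let the columns of $U_\perp$ be an orthonormal basis of $\ker U\tp$, and write $G^\dagger=U_\perp(U_\perp\tp GU_\perp)^{-1}U_\perp\tp$. Let $\tilde\beta$ maximize $\ell_n$ subject to $U\tp b=\psi$. With $D=\hat\beta-\tilde\beta$, set
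\[
\bar H=\int_0^1H_n(\hat\beta-\lambda D)\,d\lambda,\qquad
\check H=2\int_0^1(1-\lambda)H_n(\hat\beta-\lambda D)\,d\lambda ,
\]
and $\Omega=\bar H^{-1}U(U\tp\bar H^{-1}U)^{-1}$. The score at $\tilde\beta$ equals $n\bar HD$ and lies in the range of $U$, so $D=\Omega(\hat\psi-\psi)$.

We consider four pivots. The Wald vector and the likelihood root are
\[
T_W=\sqrt n\,V(\hat\beta)^{-1/2}(\hat\psi-\psi),\qquad
T_R=\sqrt n\,(\Omega\tp\check H\Omega)^{1/2}(\hat\psi-\psi).
\]
By Taylor's formula, $\|T_R\|^2=2\{\ell_n(\hat\beta)-\ell_n(\tilde\beta)\}$.

For a matrix $G$, put $g_{ij}=x_i\tp Gx_j$ and $\mu_i^{(k)}=\mu^{(k)}(x_i\tp\tilde\beta)$, and define
\[
\mathsf b(G)=\frac1{n^2}\sum_{i,j}\mu_i''\mu_j''\Big(\frac{g_{ii}g_{ij}g_{jj}}4+\frac{g_{ij}^3}6\Big)-\frac1{4n}\sum_i\mu_i'''g_{ii}^2 .
\]
The estimated Bartlett coefficient \cite{Cordeiro} is $\hat{\mathsf b}=\mathsf b(H_n(\tilde\beta)^{-1})-\mathsf b(H_n(\tilde\beta)^\dagger)$. The corrected root is $T_B=\{1+\hat{\mathsf b}/(qn)\}^{-1/2}T_R$.

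For $q=1$, the modified root \cite{BN}, usually written $r^*$, is
\[
T_M=T_R+\frac1{T_R}\log\bigg\{\frac{T_W}{T_R}\Big(\frac{\det U_\perp\tp H_n(\hat\beta)U_\perp}{\det U_\perp\tp H_n(\tilde\beta)U_\perp}\Big)^{1/2}\bigg\},
\]
extended by continuity to $T_R=0$. Any pivot that is undefined is set to zero.

\subsection{Higher Order Gaussian Approximations}
Put $\xi_i=y_i-\mu(x_i\tp\beta)$ and $W=n^{-1/2}\sum x_i\xi_i$. Given $X$, each pivot has a Taylor expansion
\[
T=AW+\sum_{j\ge1}n^{-j/2}P_j(W),\qquad A=V(\beta)^{-1/2}U\tp H_n(\beta)^{-1}.
\]
The polynomials $P_j$ depend on the design only through its empirical distribution (Lemma \ref{lem:piv}). Let
\[
\mathcal K_\eta(\lambda)=\eta^{-2}n^{-1}\sum_i\log\E\big(e^{\eta\xi_ix_i\tp\lambda}\mid X\big).
\]
Define polynomials $\hat\pi_j$ by the following identity of formal series in $\eta$:
\begin{equation}\label{eq:formal}
\exp\Big\{\ii t\tp\sum_{j\ge1}\eta^jP_j(\partial_\lambda)\Big\}e^{\mathcal K_\eta(\lambda)}\Big|_{\lambda=\ii A\tp t}
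=e^{-\|t\|^2/2}\Big\{1+\sum_{j\ge1}\eta^j\hat\pi_j(t)\Big\}.
\end{equation}
Let $\hat\Psi_k$ be the right side, truncated at $j=k$, with $\eta=n^{-1/2}$. It is the Fourier transform of a signed measure $\Psi_k$ with density $\phi_q\{1+\sum_{j\le k}n^{-j/2}\pi_j\}$, where $\phi_q$ is the standard normal density. This is the usual formal expansion. It contains no continuity correction.

\begin{theorem}\label{thm:edge}
Assume (C.1)--(C.3), and let $T$ be one of $T_W,T_R,T_B,T_M$. For every integer $k\ge0$ and all $a,\tau>0$ there is $C=C(k,a,\tau,K,q)$ with the following property. If $C\log n\le d\le n^{1/2-\tau}$, then with probability at least $1-Cn^{-a}$ over the design,
\[
\sup_{B\in\mathcal C}\big|\Prob(T\in B\mid X)-\Psi_k(B)\big|\le C\,(d/\sqrt n)^{k+1}.
\]
\end{theorem}

The following estimate takes the place of Cram\'er's condition.

\begin{proposition}\label{prop:cf}
Assume (C.1)--(C.3). For all $a,\tau,c_0>0$ there is $C$ such that, if $C\log n\le d\le n^{1/2-\tau}$, each of the four pivots satisfies
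\[
\E|\varphi_X(t)|\le Cn^{-a}\qquad\text{whenever}\quad c_0\sqrt n\le\|t\|\le n^a .
\]
\end{proposition}

The classical refinements therefore keep their nominal orders.

\begin{corollary}\label{cor:ref}
In the setting of Theorem \ref{thm:edge} with $k=3$, with probability at least $1-Cn^{-a}$ and uniformly in $u$,
\begin{align*}
\big|\Prob(\|T_R\|^2\le u\mid X)-\Prob(\chi^2_q\le u)\big|&\le Cd^2/n,\\
\big|\Prob(T_M\le u\mid X)-\Phi(u)\big|&\le Cd^3/n^{3/2},\\
\big|\Prob(\|T_B\|^2\le u\mid X)-\Prob(\chi^2_q\le u)\big|&\le Cd^4/n^2 .
\end{align*}
\end{corollary}

Taking $a=2$ shows that these three bounds also hold unconditionally.

\subsection{Bootstrap Approximation}
Consider the logistic model. Let $G_i^*$ be independent, identically distributed, bounded weights with a density, independent of the data. Put $\zeta_i=G_i^*/\E G_i^*-1$, and suppose that $\E\zeta_i^2=\E\zeta_i^3=1$. The $\mathrm{Beta}(1/2,3/2)$ law is an example. With $\hat\mu_i=\mu(x_i\tp\hat\beta)$, the Perturbation Bootstrap estimator of \cite[Section 2.3.1]{CD} solves
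\[
\sum_ix_i\big\{\hat\mu_i+(y_i-\hat\mu_i)\zeta_i-\mu(x_i\tp\hat\beta^*)\big\}=0 .
\]
Put $\Sigma^*=n^{-1}\sum(y_i-\hat\mu_i)^2x_ix_i\tp$ and $V^*=U\tp H_n(\hat\beta)^{-1}\Sigma^*H_n(\hat\beta)^{-1}U$. Define
\[
T_W^*=(V^*)^{-1/2}V(\hat\beta)^{1/2}\cdot\sqrt n\,V(\hat\beta^*)^{-1/2}U\tp(\hat\beta^*-\hat\beta).
\]
This is the Bootstrap Wald vector, rescaled so that its linear part has identity covariance. No noise is added to either pivot. Write $\Prob_*$ for probability given the data.

\begin{theorem}\label{thm:boot}
Assume (C.1)--(C.3) in the logistic model. For all $a,\tau,\delta>0$ there is $C$ such that, if $C\log n\le d\le n^{1/2-\tau}$, then with probability at least $1-Cn^{-a}$,
\[
\sup_{B\in\mathcal C}\big|\Prob_*(T_W^*\in B)-\Prob(T_W\in B\mid X)\big|\le Cn^{\delta}\,d^2/n .
\]
\end{theorem}

Up to the factor $n^\delta$, this is the square of the bound for the Gaussian approximation. It is $o(n^{-1/2})$ when $d\le n^{1/4-\tau}$ and $\delta<2\tau$.

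\section{Inference under regime (S)}\label{sec:S}

With fewer covariates the lattice error survives.

\begin{theorem}\label{thm:fail}
Consider the logistic model with $\beta=0$, $x$ uniform on $\{-1,1\}^d$, $\psi=\beta_1$ and $d=o(\log n)$. Let $T$ be one of the four pivots. For all $k\ge0$ and $\delta>0$, with probability tending to one,
\[
\sup_u\big|\Prob(T\le u\mid X)-\Psi_k((-\infty,u])\big|\ge n^{-1/2-\delta}.
\]
The same lower bound holds for $\sup_u|\Prob(T_W\le u\mid X)-\Prob_*(T_W^*\le u)|$.
\end{theorem}

The proof shows where $\log n$ comes from. Chance correlations between the first covariate and the others blur the lattice by about $\sqrt d$ spacings. This damps its first Fourier coefficient only by a factor $e^{-O(d)}$.

\begin{remark}\label{rem:scope}
Take the logistic model with $\beta=0$, covariates $\pm1$ and $d\le n^{1/4}$. Suppose that $H_n(0)$ is well conditioned and that $\sup_{\|u\|=1}\Pn(u\tp x)^4$ is bounded. Since $\mu''(0)=0$, the score equation gives
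\[
\sqrt nH_n(0)\hat\beta=W+O(\|W\|^3/n).
\]
So the first coordinate of the left side is within $o_p(n^{-1/2})$ of a normalized binomial variable. Hence $U$ cannot be allowed to depend on $X$, and \eqref{eq:main} fails for the whole vector $\hat\beta$ over convex sets.

If $X$ is an orthogonal array of strength four, then $H_n(0)=I/4$ and the same happens to $\hat\beta_1$ itself. Hence Theorem \ref{thm:edge} cannot hold for every design.
\end{remark}

\appendix

\section{Proofs of Requisite Lemmas and Main Results}

\subsection{Conventions}
Throughout, $n$ is large and $d\le n^{1/2-\tau}$. We put
\[
\eps=d/\sqrt n\le n^{-\tau},\qquad \nu=\sqrt{d/n},\qquad H=\PP[\mu'(\theta)xx\tp].
\]
Constants $C,c$ may depend on $K,q,\tau$, on the law of the weights, and on fixed orders and exponents. They do not otherwise depend on the model, on $n$ or on $d$. Unmarked norms of multilinear maps are operator norms.

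An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$. We write $Y\prec b$, or $Y=O_\prec(b)$, if for every $\delta>0$ we have $\|Y\|\le n^\delta b$ w.o.p. Suppose that all $L^p$ norms of $Y$ are $O(n^C)$ and that $b\ge n^{-C}$. Then $Y\prec b$ is equivalent to $\|Y\|_{L^p}\le C_{p,\delta}n^\delta b$ for all $p,\delta$. This applies to all the polynomials below.

Each derivative of $\mu$ is bounded within complex distance one of $\theta$. By (C.1), the tensors $\PP[\mu^{(k)}(\theta)x^{\otimes(k+1)}]$ have bounded norms. By (C.1), (C.3) and Cauchy--Schwarz,
\begin{equation}\label{eq:trunc}
\PP\big[(u\tp x)^2\,1\{|\theta|\le C\}\big]\ge c\|u\|^2 .
\end{equation}
In particular $cI\preceq H\preceq CI$.

\subsection{Lemmas on Stochastic Expansions}
For $v\in\R^d$ put $\|v\|_X=\|v\|+\max_i|x_i\tp v|$.

\begin{lemma}\label{lem:design}
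Fix a bounded function $f(z)$ and an integer $k\ge0$. The following hold w.o.p.
\begin{itemize}
\item[(a)] $\sup_{\|u\|=1}\Pn(u\tp x)^4\le C$.
\item[(b)] Simultaneously for all $v_1,\dots,v_k$,
\[
\Big\|(\Pn-\PP)\Big[f\,xx\tp\prod_lx\tp v_l\Big]\Big\|\le\nu(\log n)^{C}\prod_l\|v_l\|_X .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For a unit vector $u$ we have $(u\tp x)^4\le K^2d(u\tp x)^2$. Take $\lambda=c/d$ and use $e^s\le1+se^s$. Then (C.1) gives $\E e^{\lambda(u\tp x)^4}\le e^{C\lambda}$. So $\Pn(u\tp x)^4\le C$ except with probability $e^{-n/d}$. Since $u\mapsto\{\Pn(u\tp x)^4\}^{1/4}$ is a seminorm, a union bound over a $1/2$-net of size $5^d$ suffices.

(b) We may assume $\|v_l\|_X\le1$. Clip each $x\tp v_l$ at $\pm\log n$. This leaves the $\Pn$ term unchanged and alters the $\PP$ term by $O(e^{-c\log^2n})$. For fixed $u,v_1,\dots,v_k$ in the unit ball, the clipped quadratic form at $u$ is subexponential with norm $C\log^kn$. By Bernstein's inequality, a deviation of $\nu\log^{k+1}n$ has probability at most $2e^{-cd\log^2n}$. A net of mesh $n^{-2}$ has $e^{Cd\log n}$ points, and the clipped function is $Cd^{3/2}\log^kn$-Lipschitz.
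\end{proof}

We now set up the resampling used for differencing. Fix $r\ge0$ and disjoint sets $I_0,I_1,\dots,I_r\subset\{1,\dots,n\}$ with $|I_1|=\dots=|I_r|=N\ge d$. For $i\in I_1\cup\dots\cup I_r$, let $y_i'$ be a conditionally independent copy of $y_i$ given $x_i$ and $\max(y_i,1)$. The pair $(y_i,y_i')$ is exchangeable given $x_i$, and $|y_i-y_i'|\le1$. For the other $i$ let $y_i'=y_i$. Put
\[
u_l=\frac1{\sqrt{Nd}}\sum_{i\in I_l}x_i(y_i-y_i'),\qquad
\bar S=\frac1n\sum_ix_i\Big\{\frac{y_i+y_i'}2-\mu(x_i\tp\beta)\Big\}.
\]
When $r=0$, $\bar S$ is the mean score $S=W/\sqrt n$. For $k\ge1$ let
\[
\mathcal N_k(v_1,\dots,v_k)=(\Pn-\PP)\Big[\mu^{(k)}(\theta)\,x\prod_lx\tp v_l\Big],
\]
where the $v_l$ are held fixed in the integration.

A \emph{monomial} is built from $\bar S$, $u_1,\dots,u_r$ and deterministic vectors of norm at most one, in a bounded number of steps. Each step applies some $\mathcal N_k$, or a deterministic multilinear map of norm at most one between Euclidean spaces. Occurrences of $\bar S$ and $\mathcal N_k$ are called \emph{nodes}, and their number is the \emph{degree}. In particular the $u_l$ have degree zero. A \emph{tree polynomial} is a linear combination of at most $n^C$ monomials whose coefficients have bounded absolute sum.

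For a monomial $v$ of degree one, let $\dot v(z)$ be obtained by replacing $\bar S$ by $x\{y-\mu(\theta)\}$, or $\Pn$ by $\delta_z$, in its node. Then $\PP\dot v=0$. For all other degrees put $\dot v=0$.

\begin{lemma}\label{lem:mono}
Let $v$ be a monomial.
\begin{itemize}
\item[(a)] We have $v\prec1$, and $v\prec\nu$ if the degree is positive. If $v\in\R^d$, then $\|v\|_X\prec1$.
\item[(b)] Let $i\in I_0$, and let $v^{(i)}$ be $v$ with $z_i$ replaced by an independent copy $z_i^\circ$. Then $\dot v(z_i)\prec\sqrt d$ and
\[
n(v-v^{(i)})=\dot v(z_i)-\dot v(z_i^\circ)+O_\prec(\eps).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The Marcinkiewicz--Zygmund inequality in Hilbert space gives $u_l\prec1$ and $\bar S\prec\nu$.

Let $v$ have degree zero, so that $v\prec1$. Deleting observation $i$ from the $u_l$ changes $v$ by $O_\prec(N^{-1/2})$ and makes it independent of $x_i$. Since $N\ge d$, conditions (C.1) and (C.2) give $x_i\tp v\prec1$.

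For positive degree, use induction on the construction. Deterministic maps preserve the bound $\nu$, and Lemma \ref{lem:design}(b) gives it for $\mathcal N_k$. Finally, $v\prec\nu$ implies $\max_i|x_i\tp v|\prec\sqrt d\,\nu=\eps$.

(b) The bound on $\dot v$ follows from (a) and (C.2). We prove the second claim by induction. It is exact in degree zero and for $\bar S$. For the arguments $v_l$ of the last step, it gives $n(v_l-v_l^{(i)})\prec\sqrt d$.

Suppose that the last step is a deterministic map, and change its arguments one at a time. If an argument other than the one being changed has positive degree, the contribution to $n(v-v^{(i)})$ is $O_\prec(\nu\sqrt d)=O_\prec(\eps)$. Otherwise the claim is the inductive hypothesis for the changed argument.

Suppose that $v=\mathcal N_k(v_1,\dots,v_k)$. Changing the arguments contributes $O_\prec(\nu\sqrt d)$, by Lemma \ref{lem:design}(b). Changing the observation in the node itself then contributes
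\[
(\delta_{z_i}-\delta_{z_i^\circ})\Big[\mu^{(k)}(\theta)\,x\prod_lx\tp v_l^{(i)}\Big].
\]
If all $v_l$ have degree zero, this equals $\dot v(z_i)-\dot v(z_i^\circ)$. If some $v_l$ has positive degree, independence gives $x_i\tp v_l^{(i)}\prec\nu$ and
\[
|x_i^{\circ\top}v_l^{(i)}|\le|x_i^{\circ\top}v_l|+K\sqrt d\,\|v_l-v_l^{(i)}\|\prec\nu .
\]
The contribution is then $O_\prec(\sqrt d\,\nu)$.
\end{proof}

The vector $v=\hat\beta-\beta$ solves
\begin{equation}\label{eq:score}
S=\Pn\big[x\{\mu(\theta+x\tp v)-\mu(\theta)\}\big].
\end{equation}
Expanding $\mu$ and writing $\Pn=\PP+(\Pn-\PP)$ determines a unique formal solution, graded by degree, with no term of degree zero.

\begin{lemma}\label{lem:piv}
Each pivot has, w.o.p., the form
\[
T=\sqrt n\,\{hU\tp v+(d/n)\chi\},\qquad v=\hat\beta-\beta,
\]
with a $q\times q$ matrix $h$ and a vector $\chi\in\R^q$. Moreover:
\begin{itemize}
\item[(a)] For every $a$, the quantities $v,h,\chi$ are within $O_\prec(n^{-a})$ of tree polynomials with $r=0$. The polynomial for $v$ agrees with the formal solution of \eqref{eq:score} through any prescribed degree. The degree zero part of the polynomial for $h$ is $(U\tp H^{-1}U)^{-1/2}+o(1)$.
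\item[(b)] Put $|w|=\|Aw\|+\|w\|/\sqrt d$. For $X$ in a set of overwhelming probability there is a function
\[
\mathcal G(\eta,w)=Aw+\sum_{j\ge1}\eta^jP_j(w),\qquad \deg P_j\le j+1,
\]
which is holomorphic and bounded by $C(1+|w|)$ on $\{|\eta|d(1+|w|)<c\}$. We have $T=\mathcal G(n^{-1/2},W)$ whenever this point lies in the domain. Also $\mathcal G(-\eta,-w)=-\mathcal G(\eta,w)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the estimators.} Equation \eqref{eq:score} says that $v$ is a fixed point, at $s=S$, of
\[
\Upsilon_s(v)=v+H^{-1}\big(s-\Pn[x\{\mu(\theta+x\tp v)-\mu(\theta)\}]\big).
\]
The derivative of this map is $H^{-1}\{H-H_n(\beta+v)\}$. By Lemma \ref{lem:design}, w.o.p.,
\begin{equation}\label{eq:hess}
\|H_n(\beta+v)-H\|\le\nu(\log n)^C+C\|v\|\qquad\text{for complex }\|v\|\le1/(K\sqrt d).
\end{equation}
So for complex $\|s\|<c/\sqrt d$, the map $\Upsilon_s$ is a contraction of the ball of radius $2\|H^{-1}\|\|s\|$. Its fixed point $v_X(s)$ is holomorphic. Lemma \ref{lem:design}(a) gives
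\begin{equation}\label{eq:quad}
\|v_X(s)-H_n(\beta)^{-1}s\|\le C\|s\|^2 .
\end{equation}

Now replace $\mu(\theta+\cdot)$ by its Taylor polynomial of degree $J$, and iterate $\Upsilon_S$ from zero $J$ times. The iterates are tree polynomials without a degree zero part. The last one agrees with the formal solution through degree $J$. Along the iteration, the contraction factor is $O_\prec(\nu)$ and $\max_i|x_i\tp v|\prec\eps$. So the total error is $O_\prec(\eps^J)$.

The same argument on $\ker U\tp$, with $H^\dagger$ in place of $H^{-1}$, applies to $\tilde\beta-\beta$.

\emph{Step 2: closure.} Call a function of $(X,s)$ \emph{admissible} if it has two properties. At $s=S$, it can be approximated by tree polynomials to every polynomial accuracy. On the event of Lemma \ref{lem:design}, it is holomorphic and bounded on $\|s\|<c/\sqrt d$.

Let $b=\hat\beta-\lambda D$ with $\lambda\in[0,1]$. Averages and bounded deterministic multilinear maps preserve admissibility. So do the following operations, uniformly in $\lambda$.
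\begin{itemize}
\item[(i)] The map $(v_1,\dots,v_k)\mapsto\Pn[\mu^{(k)}(x\tp b)\,x\prod_lx\tp v_l]$, for $1\le k\le3$. Expand $\mu^{(k)}$ about $\theta$, using $\max_i|x_i\tp(b-\beta)|\prec\eps$. Boundedness follows from Lemma \ref{lem:design}(a).
\item[(ii)] Multiplication by $G^{-1}$ or $G^\dagger$, where $G$ is an average of matrices $H_n(b)$. Use \eqref{eq:hess} and the series $G^{-1}=\sum_j\{H^{-1}(H-G)\}^jH^{-1}$, or its analogue with $H^\dagger$.
\item[(iii)] Inverses and square roots of matrices of bounded size that stay close to a deterministic positive definite matrix with eigenvalues in $[c,C]$. Use the Taylor series about that matrix.
\end{itemize}

\emph{Step 3: the pivots.} By Step 2, $h_W=V(\hat\beta)^{-1/2}$, the columns of $\Omega$, and $h_R=(\Omega\tp\check H\Omega)^{1/2}$ are admissible. This covers $T_W$ and $T_R$, with $\chi=0$.

In each term of $\mathsf b(G)$, expand two of the factors $g_{ij}$ as $\sum_m(x_i\tp e_m)(x_j\tp Ge_m)$, choosing the diagonal factors where present. This writes $\hat{\mathsf b}$ as a sum of $O(d^2)$ admissible scalars. So $\hat{\mathsf b}/d^2$ is admissible, which covers $T_B$.

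For $T_M$, regard the logarithm in its definition as a function $L(\hat\beta,D)$, using $T_W/T_R=h_W/h_R$. We have $L(\hat\beta,0)=0$ and $D=\Omega(\hat\psi-\psi)$. Hence $T_M=T_R+(d/\sqrt n)\chi$, where
\[
\chi=\frac1{d\,h_R}\int_0^1\partial_DL(\hat\beta,\lambda D)[\Omega]\,d\lambda .
\]
The derivative of a log determinant is a trace. So the integrand is a sum of $O(d)$ scalars built by (i)--(iii), and $\chi$ is admissible.

In every case $h=(U\tp H^{-1}U)^{-1/2}+O_\prec(\eps)$. Lemma \ref{lem:mono}(a) then identifies the degree zero part. This proves (a).

For (b), take $\mathcal G(\eta,w)=\eta^{-1}hU\tp v_X+\eta d\chi$, evaluated at $s=\eta w$. In the Bartlett factor, replace $1/n$ by $\eta^2$. By \eqref{eq:quad},
\[
\|\eta^{-1}U\tp v_X(\eta w)\|\le C\|Aw\|+C|\eta|d|w|^2\le C|w|
\]
on the stated domain. The degrees and the symmetry are read off from the formula.
\end{proof}

\subsection{Lemmas Corresponding to Theorems \ref{thm:edge} and \ref{thm:boot}}

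\begin{lemma}\label{lem:pert}
Let $z_i$, $i\in I$, be independent of each other and of a $\sigma$-field $\mathcal F$. Let $F_i$ be real and measurable with respect to $(\mathcal F,z_i)$. Let $R$ be a real sum of at most $n^{m_0}$ terms. Assume that each term depends only on $\mathcal F$ and at most $m_0$ of the $z_i$, and has $L^p$ norm at most $C_pn^{m_0}$. Assume also that
\[
\sqrt{|I|}\,\max_{i\in I}\|R-R^{(i)}\|_{L^p}\le C_pn^{-\delta}\qquad\text{for all }p\ge2,
\]
where $R^{(i)}$ is $R$ with $z_i$ resampled. Finally, suppose that on an event $E\in\mathcal F$ we have $|\E(e^{\ii F_i}\mid\mathcal F)|\le e^{-\kappa}$ for all $i$, with $\kappa\le1$.

Then for each $a$ there is $C_1=C_1(a,m_0,\delta)$ such that $\kappa|I|\ge C_1\log n$ implies
\[
\Big|\E\exp\Big\{\ii\sum_{i\in I}F_i+\ii R\Big\}\Big|\le\Prob(E^c)+Cn^{-a}.
\]
\end{lemma}

\begin{proof}
Put $R_0=R-\E(R\mid\mathcal F)$. Burkholder's inequality, applied to the Doob martingale, gives $\|R_0\|_{L^p}\le C_pn^{-\delta}$. Choose an integer $M\ge2$ with $M\delta\ge a$. Replacing $e^{\ii R_0}$ by its Taylor polynomial of degree $M-1$ costs $Cn^{-a}$.

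Each power $R_0^j$ with $j<M$ is a sum of at most $(2n^{m_0})^M$ products. Each product involves at most $m_0M$ of the $z_i$ and has $L^1$ norm at most $Cn^{m_0M}$. On $E$, integrating out the other $z_i$ gives a factor of modulus at most $e^{-\kappa|I|+m_0M}$. So $C_1=a+2m_0M$ suffices.
\end{proof}

\begin{lemma}\label{lem:low}
Let $x_1,\dots,x_n$ be fixed vectors satisfying (C.2) and the bound of Lemma \ref{lem:design}(a). Let $\xi_i$ be independent and centered, with $\E e^{|\xi_i|}\le C$, and put $W=n^{-1/2}\sum x_i\xi_i$. Let $T$ be given by a function $\mathcal G$ as in Lemma \ref{lem:piv}(b), with $\|A\|\le C$ and $\operatorname{Var}(AW)=I_q$.
\begin{itemize}
\item[(a)] We have $T\prec1$. The polynomials $\pi_j$ have bounded degree and coefficients $O(d^j)$.
\item[(b)] There is $c_0>0$ such that, for every $a$ and all large fixed $J$,
\[
|\E e^{\ii t\tp T}-\hat\Psi_J(t)|\le Cn^{-a}\qquad\text{for }\|t\|\le c_0\sqrt n .
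\]
\item[(c)] If each $\xi_i$ is a constant multiple of $\zeta_i$, the bound in (b) also holds for $\|t\|\le n^{1-\delta}/d$, for any $\delta>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Cauchy's estimate gives $\|P_j(w)\|\le C_jd^j(1+|w|)^{j+1}$. By polarization, the homogeneous parts of $P_j$ are multilinear forms of norm $O(d^j)$ with respect to $|\cdot|$. We have $\Pn|x|^2\le C$, so all moments of $|W|$ are bounded. With $R_\eta=\sum_{j=1}^J\eta^jP_j$, it follows that
\begin{equation}\label{eq:TR}
T=AW+R_{n^{-1/2}}(W)+O_\prec(\eps^{J+1}),\qquad \|R_{n^{-1/2}}(W)\|_{L^p}\le C_p\eps .
\end{equation}

\emph{Low frequencies.} Let
\[
F(\eta,t)=\sum_{m\le J}\frac{\{\ii t\tp R_\eta(\partial_\lambda)\}^m}{m!}\,e^{\mathcal K_\eta(\lambda)}\Big|_{\lambda=\ii A\tp t}.
\]
Its Taylor coefficients in $\eta$ agree with \eqref{eq:formal} through order $J$. It is holomorphic for $|\eta|\le c/\{d(1+\|t\|)\}$. In that disc, at $\lambda=\ii A\tp t$,
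\[
\operatorname{Re}\mathcal K_\eta\le-\|t\|^2/2+C|\eta|\|t\|^3\le-\|t\|^2/4 .
\]
Also $\nabla^k\mathcal K_\eta=n^{-1}\sum_ic_{ik}x_i^{\otimes k}$, with $|c_{i1}|\le C\|t\||x_i|$ and $|c_{ik}|\le C|\eta|^{k-2}$ for $k\ge2$. Since $|\eta||x_i|\le C$, we get $n^{-1}\sum_i|c_{ik}||x_i|^k\le C(1+\|t\|)$. Fa\`a di Bruno's formula therefore gives
\[
|F(\eta,t)|\le C(1+\|t\|)^Ce^{-\|t\|^2/4}.
\]
Cauchy's estimate now bounds $\hat\pi_j(t)$ by $Cd^j$ on $\|t\|\le1$. By \eqref{eq:formal} its degree is at most $3j$, so (a) follows.

For $\|t\|\le n^{\tau/2}$, Cauchy's estimate also gives $|F(n^{-1/2},t)-\hat\Psi_J(t)|\le Cn^{-\tau(J+1)/2}$. By \eqref{eq:TR} and Taylor's formula, the same bound holds for $|F(n^{-1/2},t)-\E e^{\ii t\tp T}|$.

\emph{Middle frequencies.} Let $\|t\|>n^{\tau/2}$, so that $\hat\Psi_J(t)$ is negligible. Put $a_i=t\tp Ax_i/\|t\|$. The numbers $\operatorname{Var}(a_i\xi_i)$ have mean one and bounded mean square. By the Paley--Zygmund and Markov inequalities, at least $cn$ indices satisfy $\operatorname{Var}(a_i\xi_i)\ge1/2$ and $|x_i|\le C$.

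For these indices put $F_i=\|t\|a_i\xi_i/\sqrt n$ and $\kappa=c\min(\|t\|^2/n,1)$. Then $|\E e^{\ii F_i}|\le e^{-\kappa}$ for $\|t\|\le c_0\sqrt n$. In case (c) this holds for all $t$, since $\zeta_i$ has a density.

Let $I$ consist of $\lceil\kappa^{-1}\log^2n\rceil$ such indices. Let $R$ be the rest of the polynomial phase from \eqref{eq:TR}. Then
\[
\sqrt{|I|}\,\|R-R^{(i)}\|_{L^p}\le C_p\sqrt{|I|/n}\,\|t\|\eps\le C_p\max(\eps,\|t\|d/n)\log n .
\]
Lemma \ref{lem:pert} gives (b) and (c).
\end{proof}

\begin{lemma}\label{lem:smooth}
In the setting of Lemma \ref{lem:low}, let $\log^2n\le L\le n^C$. Then
\[
\sup_{B\in\mathcal C}|\Prob(T\in B)-\Psi_J(B)|\le Cn^q\int_{\|t\|\le L}|\E e^{\ii t\tp T}-\hat\Psi_J(t)|\,dt+\frac{C\log^2n}{L}.
\]
\end{lemma}

\begin{proof}
Convolve both measures with $N(0,\sigma^2I_q)$, where $\sigma=L^{-1}\log n$. By Fourier inversion, the densities differ uniformly by at most the integral plus a superpolynomially small term. Both measures have superpolynomially small mass outside the ball of radius $n$. This bounds their total variation distance.

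The Gaussian perturbation has norm at most $\omega=L^{-1}\log^2n$ w.o.p., and it changes $\Psi_J$ by $O(\sigma)$ in total variation. Sandwich $B$ between its inner and outer parallel sets at distance $\omega$. The density of $|\Psi_J|$ is at most $Ce^{-\|u\|^2/4}$. The Gaussian measure of the $\omega$-neighbourhood of the boundary of a convex set in $\R^q$ is at most $C\omega$ \cite[Corollary 3.2]{BR}.
\end{proof}

\subsection{Lemmas Corresponding to Proposition \ref{prop:cf}}

\begin{lemma}\label{lem:turan}
For $r\ge2$ and all real $\theta$,
\[
(r+1)\mu^{(r)}(\theta)^2-r\mu^{(r-1)}(\theta)\mu^{(r+1)}(\theta)>0 .
\]
\end{lemma}

\begin{proof}
This is immediate for $\mu=e^\theta$. In the logistic case $\mu^{(j)}=Q_j(\mu)$, where $Q_1(p)=p(1-p)$ and $Q_{j+1}=p(1-p)Q_j'$. By Rolle's theorem, $Q_j$ has degree $j+1$, and all its roots are simple and lie in $[0,1]$. For $p\in[0,1]$,
\[
\frac{d^2}{d\theta^2}\log|\mu-p|=-\frac{p(1-p)e^\theta}{\{(1-p)e^\theta-p\}^2}-\mu'<0 .
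\]
So $f=\mu^{(r-1)}$ satisfies $f'^2-ff''>0$ away from its zeros. The same holds at its zeros, since they are simple. Hence $(r+1)f'^2-rff''>0$.
\end{proof}

Fix a unit vector $e\in\R^q$ and an integer $r_0$. From now on $v,h,\chi$ denote the tree polynomials of Lemma \ref{lem:piv}(a), with $v$ correct through degree $r_0+1$. Put
\[
g=e\tp\{hU\tp v+(d/n)\chi\}.
\]
In a tree polynomial $p$, substitute $s+\lambda x\{y-\mu(\theta)\}$ for $S$, and $\lambda(\delta_z-\PP)$ for $\Pn-\PP$. Write the result as $p(s)+\lambda\dot p(s;z)+O(\lambda^2)$. The derivatives at zero of the deterministic polynomial $p(s)$ have bounded norms. Define
\[
\Lambda_r[w_1,\dots,w_r](z)=\partial_s^r\dot g(0;z)[w_1,\dots,w_r].
\]
We view $\Lambda_r$ as a multilinear map into $L^2(\PP)$. Its Hilbert--Schmidt norm satisfies $\|\Lambda_r\|_\HS^2=\E\|\Lambda_r(z)\|_\HS^2$.

\begin{lemma}\label{lem:nondeg}
Let $1\le r\le r_0$.
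\begin{itemize}
\item[(a)] The function $\Lambda_r[w_1,\dots,w_r]$ has mean zero and $L^3(\PP)$ norm at most $C\prod_l\|w_l\|$.
\item[(b)] Let $d\ge C$, and call $r$ \emph{good} if $\|\Lambda_r\|_\HS\ge cd^{r/2}$. Then $r=1$ is good, and so is at least one of any two consecutive integers in $[2,r_0]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each monomial contributes the centered version of a function $f(z)\prod_jx\tp b_j$. Here $f$ has bounded moments, and the vectors $b_j$ do not depend on $z$ and satisfy $\prod\|b_j\|\le\prod\|w_l\|$. Apply H\"older's inequality and (C.1). The argument works for any scalar tree polynomial in place of $g$.

(b) \emph{Reduction to $\hat\beta$.} We have $v(0)=0$ and
\[
\dot g=e\tp\{h(s)U\tp\dot v+\dot h\,U\tp v(s)+(d/n)\dot\chi\}.
\]
A scalar $j$-linear form of bounded norm, with $j\ge1$, has Hilbert--Schmidt norm $O(d^{(j-1)/2})$. Apply Leibniz's rule to the first two summands. Every term other than $e\tp h(0)U\tp\partial_s^r\dot v$ contains such a deterministic form as a factor. By (a), its other factor has Hilbert--Schmidt norm $O(d^{(r-j)/2})$. The third summand contributes $O(d^{r/2+1}/n)$. Hence
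\begin{equation}\label{eq:red}
\big\|\Lambda_r-e\tp h(0)U\tp\partial_s^r\dot v(0;\cdot)\big\|_\HS\le Cd^{(r-1)/2}.
\end{equation}

\emph{The influence function.} Put
\[
H(s)=\PP[\mu'(\theta+x\tp v(s))xx\tp],\qquad \gamma(s)=H(s)^{-1}Uh(0)\tp e,
\]
regarded as formal series. Their coefficients have bounded norms, and $\|\gamma(0)\|\ge c$. Differentiating \eqref{eq:score} in $\lambda$ gives, through order $r_0$ in $s$,
\[
e\tp h(0)U\tp\dot v(s;z)=\gamma(s)\tp x\,\{y-\mu(\theta+x\tp v(s))\}+\gamma(s)\tp s .
\]

Fix $z$ and restrict to the line $s=\omega s_x$, where $s_x=Hx/\|x\|^2$. By (C.2), $\|s_x\|\le Cd^{-1/2}$. Put $\gamma_0=\gamma(0)\tp x$. Since $v(s)=H^{-1}s+\cdots$, we have
\[
x\tp v(\omega s_x)=\omega+\cdots,\qquad \gamma(\omega s_x)\tp x=\gamma_0+\gamma_1\omega+\cdots ,
\]
where $\gamma_1$ depends only on $x$ and $|\gamma_1|\le C$. For $j\ge2$, the omitted coefficient of $\omega^j$ is $O(\|x\|\|s_x\|^j)=O(d^{-1/2})$. All coefficients of $\gamma(\omega s_x)\tp\omega s_x$ are also $O(d^{-1/2})$. Consequently
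\[
e\tp h(0)U\tp\partial_s^r\dot v(0;z)[s_x,\dots,s_x]=-f_r(z)+O\big((1+|\gamma_0|)d^{-1/2}\big),
\]
where
\[
f_1=\gamma_0\mu'(\theta)-\gamma_1\{y-\mu(\theta)\},\qquad
f_r=\gamma_0\mu^{(r)}(\theta)+r\gamma_1\mu^{(r-1)}(\theta)\quad(r\ge2).
\]
The Hilbert--Schmidt norm of a form is at least its absolute value at $(s_x,\dots,s_x)$ divided by $\|s_x\|^r$. Together with \eqref{eq:red}, this gives
\[
\|\Lambda_r\|_\HS\ge cd^{r/2}\|f_r\|_{L^2}-Cd^{(r-1)/2}.
\]

\emph{Nonvanishing.} Conditioning on $x$ and using \eqref{eq:trunc}, we get $\|f_1\|_{L^2}\ge\|\gamma_0\mu'(\theta)\|_{L^2}\ge c$.

For $r\ge2$, the determinant of the linear map $(\gamma_0,\gamma_1)\mapsto(f_r,f_{r+1})$ is the expression in Lemma \ref{lem:turan}. By compactness, $|\gamma_0|\le C(|f_r|+|f_{r+1}|)$ on the event in \eqref{eq:trunc}. Hence $\|f_r\|_{L^2}+\|f_{r+1}\|_{L^2}\ge c$.
\end{proof}

\begin{lemma}\label{lem:ball}
Let $r$ be good, and let $N\ge C_2d$ with $C_2$ large. With probability at least $1-Ce^{-cd}$,
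\[
\|\Lambda_r[u_1,\dots,u_r]\|_{L^2(\PP)}\ge c\qquad\text{and}\qquad\|\Lambda_r[u_1,\dots,u_r]\|_{L^3(\PP)}\le C .
\]
\end{lemma}

\begin{proof}
The vectors $(y_i-y_i')x_i$, $i\in I_l$, are independent, centered and sub-Gaussian. By \eqref{eq:trunc} their covariance is at least $cI$. So their empirical second moment matrix $\Sigma_l$ lies between $cI$ and $CI$ with probability at least $1-2e^{-cN}$ \cite[Theorem 4.6.1]{Ver}.

Condition on the $x_i$ and the $|y_i-y_i'|$. Then $u_l=Z\sigma$, where $\sigma$ is a vector of independent signs and $ZZ\tp=\Sigma_l/d$. For any matrix $M$, \cite[Theorem 2.1]{RV} gives
\[
\Prob\big(\big|\|M\sigma\|-\|M\|_\HS\big|>\tfrac12\|M\|_\HS\big)\le2\exp(-c\|M\|_\HS^2/\|M\|^2).
\]
Let $L$ be a linear map from $\R^d$ to a Hilbert space with $\|L\|_\HS^2\ge cd\|L\|^2$. Taking $M=LZ$ shows that $\|Lu_l\|\asymp\|L\|_\HS/\sqrt d$, except with probability $Ce^{-cd}$.

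With $L=I$ we get $\|u_l\|\le C$. The upper bound then follows from Lemma \ref{lem:nondeg}(a).

For the lower bound, take successively for $l=1,\dots,r$ the map
\[
L:w\mapsto\Lambda_r[u_1,\dots,u_{l-1},w,\cdot,\dots,\cdot],
\]
with values in the Hilbert--Schmidt space. It is independent of $u_l$, and its norm is at most $Cd^{(r-l)/2}$. By the previous step, or by goodness when $l=1$, its Hilbert--Schmidt norm is at least $cd^{(r-l+1)/2}$. So $\|Lu_l\|\ge cd^{(r-l)/2}$. The case $l=r$ is the claim.
\end{proof}

\subsection{Proofs of Main Results}

\subsubsection{Proof of Proposition \ref{prop:cf}}
Put $e=t/\|t\|$ and $r_0=\lceil2a\rceil+3$. Choose the tree polynomials so accurate that $t\tp T=\|t\|\sqrt n\,g+O_\prec(n^{-a-1})$. We may then replace $t\tp T$ by $\|t\|\sqrt n\,g$ in the definition of $\varphi_X(t)$.

\emph{Step 1: differencing.} Let $r\le r_0$ be good, and let $C_2d\le N\le n/(2r)$. Put
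\[
\rho=\sqrt{Nd}/n\le\nu,\qquad \alpha=\|t\|\rho^r/\sqrt n .
\]
Let $Y_1,\dots,Y_r$ be independent, and let $Y_l^{+},Y_l^{-}$ be independent copies of $Y_l$. For real $f$, applying Cauchy--Schwarz $r$ times gives
\[
|\E e^{\ii f(Y_1,\dots,Y_r)}|^{2^r}\le\E\exp\Big\{\ii\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,f(Y_1^{\sigma_1},\dots,Y_r^{\sigma_r})\Big\}.
\]
Apply this to the responses in $I_1,\dots,I_r$, conditionally on $X$, on all $\max(y_i,1)$, and on the other responses. Write $g_X(s)$ for $g$ evaluated with the actual design and with $S=s$. By Jensen's inequality,
\begin{equation}\label{eq:weyl}
\E|\varphi_X(t)|^{2^r}\le\E e^{\ii\alpha n\Gamma},\qquad
\Gamma=\rho^{-r}\sum_\sigma\sigma_1\cdots\sigma_r\,g_X\Big(\bar S+\frac\rho2\sum_l\sigma_lu_l\Big).
\end{equation}
Only terms that are odd in every $u_l$ survive the alternating sum. So $\Gamma$ equals $\partial_s^rg_X(\bar S)[u_1,\dots,u_r]$ plus $\rho^2$ times a tree polynomial.

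\emph{Step 2: averaging over $I_0$.} Let $\mathcal F$ be generated by everything except the observations $z_i$, $i\in I_0$. Put
\[
F_i=\alpha\Lambda_r[u_1,\dots,u_r](z_i),\qquad R=\alpha n\Gamma-\sum_{i\in I_0}F_i .
\]
The monomials of degree one in $\partial_s^rg_X(\bar S)[u_1,\dots,u_r]$ have total influence $\Lambda_r[u_1,\dots,u_r]$. Also $\rho^2\sqrt d\le\eps$. Lemma \ref{lem:mono}(b) therefore gives
\[
R-R^{(i)}\prec\alpha\eps .
\]

The event of Lemma \ref{lem:ball} belongs to $\mathcal F$. On it, $F_i/\alpha$ is conditionally centered, with variance at least $c$ and bounded third moment. So there are $c_1,c_2\in(0,1)$ such that
\[
|\E(e^{\ii F_i}\mid\mathcal F)|\le e^{-c_2\alpha^2}\qquad\text{if }\alpha\le c_1 .
\]

Expanding the nodes as sums over observations shows that $R$ has the structure required in Lemma \ref{lem:pert}. The constant $m_0$ depends only on the size of the tree polynomials. Let $C_1$ be the constant of that lemma for $\delta=\tau/2$ and the exponent $2^{r_0}a$. Take $|I_0|=\lceil C_1\log n/(c_2\alpha^2)\rceil$. We have $|I_0|\le n/2$ provided that
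\begin{equation}\label{eq:window}
C_3\sqrt{\log n/n}\le\alpha\le c_1
\end{equation}
with $C_3$ large. Moreover $\sqrt{|I_0|}\,\alpha\eps\le C\eps\sqrt{\log n}$. Lemma \ref{lem:pert} and \eqref{eq:weyl} now give
\[
\E|\varphi_X(t)|^{2^r}\le Ce^{-cd}+Cn^{-2^{r_0}a}.
\]
For $d\ge C\log n$, this yields $\E|\varphi_X(t)|\le Cn^{-a}$.

\emph{Step 3: choice of $r$ and $N$.} As $N$ runs through its range, $\rho$ runs from order $d/n$ to order $\sqrt{d/n}$. Each increment of $N$ changes $\alpha$ by a bounded factor. So \eqref{eq:window} can be arranged whenever $\|t\|$ lies in
\[
\mathcal J_r=\big[\,C\sqrt{\log n}\,(n/d)^{r/2},\ c\sqrt n\,(n/d)^r\,\big].
\]
Let $d\ge C'\log n$ with $C'$ large. Then $\mathcal J_1$ begins below $c_0\sqrt n$. For $r\ge1$, the intervals $\mathcal J_{r+1}$ and $\mathcal J_{r+2}$ begin before $\mathcal J_r$ ends, because
\[
C\sqrt{\log n}\le c\sqrt d\,(n/d)^{(r-1)/2}.
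\]
By Lemma \ref{lem:nondeg}(b), the value $1$ is good and successive good values differ by at most two. Also $\mathcal J_{r_0-1}$ and $\mathcal J_{r_0}$ end above $n^a$, since $n/d\ge\sqrt n$. So the intervals $\mathcal J_r$ with $r$ good cover $[c_0\sqrt n,n^a]$. \qed

\subsubsection{Proof of Theorem \ref{thm:edge}}
Take $L=n^{k+1}$. For $X$ in a set of overwhelming probability, Lemma \ref{lem:low} applies conditionally on $X$. For large $J\ge k$, it bounds the integral of $|\varphi_X-\hat\Psi_J|$ over $\|t\|\le c_0\sqrt n$ by $Cn^{-q-k-1}$.

On $c_0\sqrt n\le\|t\|\le L$ the function $\hat\Psi_J$ is negligible. Apply Proposition \ref{prop:cf} with a large exponent, followed by Fubini's theorem and Markov's inequality. The integral over this range then obeys the same bound with probability at least $1-Cn^{-a}$.

Lemma \ref{lem:smooth} gives
\[
\sup_{B\in\mathcal C}|\Prob(T\in B\mid X)-\Psi_J(B)|\le Cn^{-k-1}\log^2n\le C\eps^{k+1}.
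\]
By Lemma \ref{lem:low}(a), $\Psi_J-\Psi_k$ has total variation $O(\eps^{k+1})$. \qed

\subsubsection{Proof of Corollary \ref{cor:ref}}
We have $\mathcal G(-\eta,-w)=-\mathcal G(\eta,w)$ and $\mathcal K_{-\eta}(-\lambda)=\mathcal K_\eta(\lambda)$. So \eqref{eq:formal} is invariant under $(\eta,t)\mapsto(-\eta,-t)$. Hence $\pi_1$ and $\pi_3$ are odd and contribute nothing to centered balls. Theorem \ref{thm:edge} with $k=1$ gives the first bound.

The other two bounds follow from the cases $k=2$ and $k=3$, once we know two identities:
\begin{itemize}
\item $\pi_1=\pi_2=0$ for $T_M$;
\item $\int_{\|w\|^2\le u}\pi_2\phi_q=0$ for $T_B$ and every $u$.
\end{itemize}

The pivots and the recipe \eqref{eq:formal} make sense in any full exponential family of dimension $d$. In each, $\pi_1$ and $\pi_2$ are the same functions of the cumulant tensors of orders two, three and four. For a fixed second cumulant, they are polynomial in the other two. In our model these tensors are $\Pn[\mu^{(j-1)}(\theta)x^{\otimes j}]$.

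Now fix $d$, and consider independent sampling from a family generated by a smooth density of compact support. There the formal expansions are valid \cite{BG}. Also $T_M$ is standard normal with error $O(n^{-3/2})$ \cite{BN,Jensen}, and $\|T_B\|^2$ is $\chi_q^2$ with error $O(n^{-2})$ \cite{Lawley,BNH}. So both identities hold for these families.

Their third and fourth cumulants, for a given covariance, fill an open set. To see this, perturb one such density by a bump function times a small polynomial of degree four. A polynomial identity that holds on an open set holds everywhere. \qed

\subsubsection{Proof of Theorem \ref{thm:boot}}
Put $\xi_i^*=(y_i-\hat\mu_i)\zeta_i$. We have $\hat\beta-\beta\prec\nu$. For $j=2,3$,
\begin{equation}\label{eq:res}
|(y_i-\hat\mu_i)^j-\xi_i^j|\le C|x_i\tp(\hat\beta-\beta)| .
\end{equation}
Apply Lemma \ref{lem:design}(a), and Lemma \ref{lem:design}(b) with $f=\{y-\mu(\theta)\}^2-\mu'(\theta)$. This gives $\Sigma^*-H_n(\beta)\prec\nu$, and hence $(V^*)^{-1/2}V(\hat\beta)^{1/2}=I+O_\prec(\nu)$.

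The proof of Lemma \ref{lem:piv}(b) applies with $\hat\beta$ as base point. So w.o.p., given the data, $T_W^*$ satisfies the hypotheses of Lemma \ref{lem:low}(c), with $A^*=(V^*)^{-1/2}U\tp H_n(\hat\beta)^{-1}$. Let $\Psi_1^*$ be its one-term expansion. Lemma \ref{lem:smooth} with $L=n^{1-\delta}/d$, for arbitrarily small $\delta$, gives
\[
\sup_{B\in\mathcal C}|\Prob_*(T_W^*\in B)-\Psi_1^*(B)|\prec\eps^2+d/n .
\]

It remains to compare $\Psi_1^*$ with $\Psi_1$. Put $\Sigma=H_n(\beta)$. For the Wald vector, $P_1(w)=\mathcal Q[w,w]$, where $\mathcal Q$ is the symmetric bilinear map given by
\[
\mathcal Q[w,w]=-\tfrac12A\,\Pn[\mu''(\theta)x(x\tp\Sigma^{-1}w)^2]+\partial(V^{-1/2})(\beta)[\Sigma^{-1}w]\,U\tp\Sigma^{-1}w .
\]
By \eqref{eq:formal},
\[
\hat\pi_1(t)=\frac1{6n}\sum_i\E(\xi_i^3\mid X)(\ii t\tp Ax_i)^3
+\ii t\tp\Big\{\sum_{m=1}^d\mathcal Q[e_m,\Sigma e_m]-\mathcal Q[\Sigma A\tp t,\Sigma A\tp t]\Big\}.
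\]
The Bootstrap polynomial has the same form, with $A^*$, $\Sigma^*$, the third moments $(y_i-\hat\mu_i)^3$, and a bilinear map $\mathcal Q^*$. Here $\mathcal Q^*$ is $\mathcal Q$ computed at $\hat\beta$ and multiplied by $(V^*)^{-1/2}V(\hat\beta)^{1/2}$.

By Lemma \ref{lem:design}(a), $H_n(b)$ and $\Pn[\mu''(x\tp b)x^{\otimes3}]$ are bounded and Lipschitz in $b$. So $A^*-A\prec\nu$ and $\mathcal Q^*-\mathcal Q\prec\nu$.

For a bounded vector $u$ that depends only on $X$, we have $\sum_i(u\tp x_i)^6\le Cnd$. Then \eqref{eq:res} and Hoeffding's inequality give
\[
n^{-1}\sum_i\{(y_i-\hat\mu_i)^3-\E(\xi_i^3\mid X)\}(u\tp x_i)^3\prec\nu .
\]
Thus the coefficients of the two polynomials differ by $O_\prec(d\nu)$. Since $d\nu/\sqrt n\le\eps^2$, we obtain
\begin{equation}\label{eq:bootpsi}
\sup_{B\in\mathcal C}|\Prob_*(T_W^*\in B)-\Psi_1(B)|\prec\eps^2 .
\end{equation}
This bound does not require $d\ge C\log n$. Theorem \ref{thm:edge} with $k=1$ completes the proof. \qed

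\subsubsection{Proof of Theorem \ref{thm:fail}}
At $\beta=0$, replacing every $y_i$ by $1-y_i$ changes the sign of $W$ and of each pivot. So every $P_j$ is odd. By Lemma \ref{lem:piv}(b), $P_1$ is also even. Hence $P_1=0$ and $T=AW+O_\prec(\eps^2)$.

Let $X_1\in\{\pm1\}^n$ be the first column of the design, and let $p$ be its projection onto the span of the other columns. Since $H_n(0)=\Pn xx\tp/4$, the formula for a least squares coefficient gives
\[
AW=\sum_i(x_{i1}-p_i)(2y_i-1)\big/\|X_1-p\| .
\]
We have $\E\|p\|^2\le d$, so $\|p\|^2=o_p(\log n)$. All leverages are $O(d/n)$ w.o.p., so $\max_i|p_i|\le C\nu\|p\|=o_p(1)$.

Put $t_0=\pi\|X_1-p\|$, which is of order $\sqrt n$. Since $\cos s\ge e^{-s^2}$ for $|s|\le1$, with probability tending to one,
\[
\big|\E(e^{\ii t_0AW}\mid X)\big|=\prod_i|\cos\pi p_i|\ge e^{-\pi^2\|p\|^2}=n^{-o_p(1)} .
\]
As $t_0\eps^2\le n^{-1/2+o(1)}$, it follows that $|\varphi_X(t_0)|\ge n^{-o_p(1)}$. On the other hand, $\hat\Psi_k(t_0)$ is superpolynomially small.

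Let $\Delta$ be the supremum in the theorem. Both measures have superpolynomially small mass outside $[-n^{\delta/2},n^{\delta/2}]$. Integrating by parts on this interval gives
\[
|\varphi_X(t_0)-\hat\Psi_k(t_0)|\le Ct_0n^{\delta/2}\Delta+O(n^{-1}).
\]
Hence $\Delta\ge n^{-1/2-\delta}$ with probability tending to one.

The statement about the Bootstrap follows from the case $k=1$, with a smaller $\delta$, and from \eqref{eq:bootpsi}. \qed

\end{document}
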